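# More Agents, Fewer Episodes: Population Size and Equilibrium Learning in Aggregative Markov Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aggregative Markov games (AMGs) describe populations that interact through a total quantity such as demand or load. Even when agents know their rewards and observe the aggregate, existing episode bounds are at least linear in the number $A$ of actions and do not improve with the number $N$ of agents. We ask whether a larger population makes an $\epsilon$-equilibrium easier to learn. We answer this for transition kernels that depend arbitrarily on the sum of the actions. For a fixed horizon and number of states, and up to logarithmic factors, the factor $A$ is necessary below $N\approx1/\epsilon$ and disappears above it. Beyond that threshold the minimax number of episodes decreases with $N$. It is $1/(N^2\epsilon^4)$ for correlated and coarse correlated equilibria, and $1/(N\epsilon^3)$ for Nash equilibria. A learner that knows all reward functions attains these rates. We also give an efficient decentralized algorithm for coarse correlated equilibria whose dependence on $A$ is logarithmic above the threshold.

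## I. Introduction

Markov games model strategic agents that jointly steer a changing environment, and their number is usually an obstacle to learning. Finding a Nash equilibrium (NE) can take a number of samples exponential in $N$ [4]. V-learning avoids this for weaker solution concepts. With $S$ states and horizon $T$, it finds an $\epsilon$-coarse correlated equilibrium (CCE) in $\widetilde O(SAT^5/\epsilon^2)$ episodes and an $\epsilon$-correlated equilibrium (CE) in $\widetilde O(SA^2T^5/\epsilon^2)$ episodes [3]–[5]. Refinements that output Markov policies [6] or use a simulator [7] remain at least linear in $A$.

Huang, Mu, Chen and Jia [1], extending [2], study AMGs in which each agent knows its reward function and observes the aggregate. An agent can then evaluate the immediate reward of every action, but it sees a next state only for the action it played. They improve the stage-wise bounds, while the overall rates stay those of V-learning. In their smart-grid application, however, the state is also driven by a sum of actions. Random moves by other agents then reveal what an untried action would have done. This suggests a question: *can a larger population reduce the number of episodes, and by how much?*

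Related work shows that large populations weaken individual influence. Noisy monitoring makes players in large dynamic games nearly myopic [8], [9]. D'Andrea and Light [10] obtain $O(1/N)$-approximate CCEs when the kernel is Lipschitz in the average action. In static anonymous games, random trembles create a Lipschitz property [11]–[13], with constants polynomial in $A$. The scale $N\approx\epsilon^{-3}$ in the table below already appears in [12], [13]. To our knowledge, no earlier work determines how the episode complexity falls with $N$. We assume no Lipschitz property and no external noise, so changing the aggregate by one unit may change the transition law completely.

The paper makes three contributions.

- **Decentralized CCE learning.** Once $N$ exceeds $\widetilde O(T^2/\epsilon)$, agents with a shared seed learn a CCE in $\widetilde O\big(ST^3/\epsilon^2+ST^9/(N^2\epsilon^4)\big)$ episodes. On this class of games, this improves on [1] by a factor between $A$ and $AT^2$, up to logarithms.
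- **CE and NE learning.** A learner that knows all rewards finds Markov CEs and NEs at rates that decrease to zero with $N$. This learner is not computationally efficient.
- **Matching lower bounds.** For fixed $S$ and $T$ we obtain the following minimax episode counts. Entries and regime boundaries hold up to logarithmic factors.

| Population | CCE | CE | NE |
|---|---|---|---|
| $N\le 1/(4\epsilon)$ | $A/\epsilon^2$ | at least $A/\epsilon^2$ | at least $A/\epsilon^2$ |
| $\epsilon^{-1}\lesssim N\lesssim\epsilon^{-2}$ | $1/(N^2\epsilon^4)$ | $1/(N^2\epsilon^4)$ | $1/(N\epsilon^3)$ |
| $\epsilon^{-2}\lesssim N\lesssim\epsilon^{-3}$ | $0$ | $0$ | $1/(N\epsilon^3)$ |
| $N\gtrsim\epsilon^{-3}$ | $0$ | $0$ | $0$ |

Section II defines the model. Section III treats decentralized CCE learning, Section IV treats CE and NE, and Section V gives the lower bounds. Section VI concludes, and the appendices contain the proofs.

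## II. Preliminaries

**Sum-driven AMG.** There are $N\ge2$ agents, $T\ge2$ steps, at most $S\ge2$ states per step, and a fixed initial state $s^1$. Actions lie in $\mathcal A=\{0,\dots,B\}$, where $B=A-1\ge1$. The aggregate is $d=\sum_i a_i\in\mathcal D=\{0,\dots,NB\}$, and $d_{-i}=d-a_i$. Agent $i$ earns $r_i^t(s,a_i,d_{-i})\in[0,1]$. The next state is drawn from an unknown kernel $P^t(\cdot\mid s,d)$. When $(t,s)$ is clear, we write $\mathbb Pf(d)=\sum_{s'}P^t(s'\mid s,d)f(s')$.

The model of [1] allows general kernels. Section V shows that a restriction on the kernel is needed for population size to remove the factor $A$. In the microgrid of [1], storage responds to total consumption minus a function of the state, so that kernel is sum-driven.

**Equilibria.** A correlated policy uses a hidden seed to recommend actions.

- It is an *$\epsilon$-CCE* if no agent gains more than $\epsilon$ in expected total reward by using a policy that is independent of the seed.
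- It is an *$\epsilon$-CE* if this remains true when the deviation may also use the agent's current and past recommendations.
- It is an *$\epsilon$-NE* if it is an $\epsilon$-CCE and the agents randomize independently.

**Learners.** A *decentralized* agent knows the size parameters, its index and its own reward function. It observes states, its own actions and aggregates. Agents send no messages. They share a random seed during training, as in [6], whereas [1] needs one only for execution.

A *pooled* learner knows all reward functions and chooses all actions. Let $K_{\rm CCE}\le K_{\rm CE}\le K_{\rm NE}$ be the least numbers of episodes with which a pooled learner finds the respective $\epsilon$-equilibrium, with probability at least $0.9$, in every sum-driven AMG of the given size. Lower bounds on these numbers also apply to decentralized agents.

**Conventions.** For $\epsilon\in(0,1]$ and failure probability $p\in(0,1)$, set
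$$\iota=\Big\lceil C_0\log\frac{NSAT}{p\epsilon}\Big\rceil,\qquad \zeta=e^{-\iota/4}.$$
The letters $C,c$ denote positive absolute constants that do not depend on $C_0$. The absolute constant $C_0$ is chosen last and large. In particular, $\iota\ge30$ and $\zeta\le(p\epsilon/(NSAT))^{10}$. The notation $\widetilde O$ hides powers of $\iota$.

## III. Decentralized CCE Learning in Large AMGs

### A. Algorithmic Design Ideas

Suppose that a few agents add noise with a known law to the aggregate. For the next state, changing one's action is then the same as shifting this noise. One observed transition can therefore be reweighted to evaluate every action. The agents who supply the noise are not best responding, but in a large population each does so rarely.

We use Laplace noise, whose likelihood ratios are close to one, as in differential privacy [14]. The estimator is related to one-point gradient estimates [15]. A deviation now barely changes the law of the next state. As a result, no exploration bonus is needed, and errors in the value estimates have only a small effect on incentives.

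### B. Algorithm Description

Throughout this section, let
$$\delta=c_1\epsilon/T,\qquad h=\lfloor N\delta/4\rfloor,\qquad\lambda=\iota/h,$$
where $c_1$ is a small absolute constant. We assume $N\ge CT^2\iota/\epsilon$, so that $\lambda\le1/T$ and $\lambda=O(T\iota/(N\epsilon))$.

**Committee rule.** At each step the seed selects two disjoint committees of $2h$ agents uniformly at random. It also draws independent variables $Z_1,Z_2$ with law
$$\varphi(z)\propto\exp(-\lambda|z-hB|/B),\qquad z\in\mathcal Z=\{0,\dots,2hB\}.$$
Committee $\ell$ plays actions summing to $Z_\ell$, split by a fixed rule. Every other agent $i$ draws independently from its own distribution $\pi_i$. Each agent serves on a committee with probability at most $\delta$.

Let $Z^{(i)}=Z_2$ if $i$ is on the first committee, and $Z^{(i)}=Z_1$ otherwise. Extend $\varphi$ to all integers by the same formula and normalizer, and define
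$$W_i(a)=\frac{\varphi(Z^{(i)}-a+a_i)}{\varphi(Z^{(i)})}.$$
Then $|W_i(a)-1|\le e^\lambda-1\le2\lambda$.

**Algorithm 1 (agent $i$).** As in [5], divide the visits to each $(t,s)$ into stages of lengths $\tilde c_1=T$ and $\tilde c_{j+1}=\lfloor(1+1/T)\tilde c_j\rfloor$. Initialize all values $\widehat V_{t,i}(s)$ to zero, and keep a score vector $X=0$ for each $(t,s)$. At a visit in a stage of length $\tilde c$, do the following.

1. Set $\pi_i(a)\propto\exp\big(\sqrt{\log A/\tilde c}\;X(a)\big)$. Act by the committee rule, and observe $d$ and the next state $s'$.
2. For every $a\in\mathcal A$, add to $X(a)$ the estimated gain
$$x(a)=r_i^t(s,a,d_{-i})-r_i^t(s,a_i,d_{-i})+(W_i(a)-1)\,\widehat V_{t+1,i}(s').$$
3. If the stage ends, set $\widehat V_{t,i}(s)$ to the stage average of $r_i^t(s,a_i,d_{-i})+\widehat V_{t+1,i}(s')$, and reset $X=0$.

**Output policy.** We use the certified policy of [16], [5]. Draw a pointer $k$ uniformly from the $K$ training episodes. At $(t,s)$, take the last stage completed there before episode $k$. Replace $k$ by the episode of a uniformly chosen visit in that stage. Then play the distributions used at that visit under the committee rule, with fresh randomness. If there is no such stage, all agents play uniformly for the rest of the episode.

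### C. Theoretical Results

**Lemma III.1 (Reweighting).** *Under the committee rule, for all $a\in\mathcal A$ and $f:\mathcal D\to[-T,T]$,*
$$\big|\mathbb Ef(a+d_{-i})-\mathbb E[W_i(a)f(d)]\big|\le T\zeta .$$
*The same bound holds conditionally on the committees.*

Consider a completed stage at $(t,s)$ with visits in episodes $l_1,\dots,l_{\tilde c}$. Let $\mathbb E_j$ denote expectation given the history up to arrival at the $j$th visit. A superscript $k$ denotes a quantity at the start of episode $k$. Define
$$\Gamma_j(a)=\mathbb E_j\big[r_i^t(s,a,d_{-i})-r_i^t(s,a_i,d_{-i})+\mathbb P\widehat V^{l_j}_{t+1,i}(a+d_{-i})-\mathbb P\widehat V^{l_j}_{t+1,i}(d)\big].$$

**Lemma III.2 (Stage-wise individual gap).** *For each agent, action and stage, except with probability $e^{-\iota}$, if the stage is completed then*
$$\frac1{\tilde c}\sum_{j=1}^{\tilde c}\Gamma_j(a)\le C\Big(\delta+\sqrt{\iota/\tilde c}\Big).$$

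In [1], removing the factor $\sqrt A$ from the stage-wise bound requires a predictor of the normalized continuation value with uniform error $O(A^{-1/2})$. Lemma III.2 needs no predictor.

**Theorem III.3 (Sample complexity of decentralized CCE learning).** *Let $N\ge CT^2\iota/\epsilon$. Run Algorithm 1 for*
$$K=\Big\lceil\frac{CST^3\iota\,(1+\lambda^2T^4)}{\epsilon^2}\Big\rceil=\widetilde O\Big(\frac{ST^3}{\epsilon^2}+\frac{ST^9}{N^2\epsilon^4}\Big)$$
*episodes. With probability at least $1-p$, its output is an $\epsilon$-CCE.*

*Proof sketch:* Let $G$ be the gain from deviating and $E$ the error of the value estimate. By Lemma III.1, $E$ enters the recursion for $G$ with coefficient $2\lambda$. The combination $G+2\lambda TE$ therefore satisfies a single recursion along the states actually visited. Summing it over episodes gives the bound. Appendix A has the details. ∎

## IV. CE and NE Learning with Pooled Rewards

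The first term in Theorem III.3 pays for the no-regret dynamics. A pooled learner can solve stage games directly, so it needs episodes only to estimate each agent's influence on the future.

### A. Smoothing by Trembles

In this section, set $\delta=\epsilon/(20T)$. Given a profile $\boldsymbol\pi\in\Delta(\mathcal A)^N$, the agents draw actions independently, and one of two rules overwrites some of the draws.

- **Independent rule, for NE.** Each action is independently replaced by a uniform action with probability $\delta$. Put $w=\sqrt{N\delta}$. Let $\mu$ and $v$ be the mean and variance of the resulting aggregate.
- **Block rule, for CE.** Put $w=\lfloor N\delta/\iota\rfloor$, and select $\iota$ disjoint blocks of $w$ agents uniformly at random. The block totals are independent and uniform on $\{0,\dots,wB\}$, and each is split by a fixed rule. Let $\mu$ and $v$ be the mean and variance of the aggregate *before* overwriting.

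An agent *trembles* if its draw is overwritten, which has probability at most $\delta$. Its *signal* consists of its final action and whether it trembles. Define
$$\sigma=\sqrt{w^2+v/B^2}\in[w,N],\qquad I=\{d\in\mathcal D:|d-\mu|\le3\iota\sigma B\},$$
and let $\omega$ be the uniform law on $I$. These objects depend on $\boldsymbol\pi$.

Set $\lambda=C_1\iota/w$ for a large absolute constant $C_1$, and assume $\lambda\le1/T$. In particular, $w\ge\iota$.

Write $\chi_\xi(d)=\exp(\sqrt{-1}\,\xi d)$ and $Q=|\mathcal D|$. Let $\Xi$ be the set of multiples of $2\pi/Q$ in $(-\pi,\pi]$, and put $\|f\|_*=\max_{\xi\in\Xi}|\sum_df(d)\chi_\xi(d)|$. The next lemma uses the Fourier concentration of sums of independent integer variables, as in [17], [12].

**Lemma IV.1 (Smoothing).** *Let $\nu_a$ be the law of $a+d_{-i}$ given any value of agent $i$'s signal. For all $a,a'\in\mathcal A$ and $f:\mathcal D\to\mathbb R$,*
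$$\nu_a(\mathcal D\setminus I)\le\zeta,\qquad|\nu_a(f)-\nu_{a'}(f)|\le\frac{C\|f\|_*}{\sigma^2B}.\tag{1}$$
*If $|f|\le T$, then also*
$$|\nu_a(f)-\nu_{a'}(f)|\le\lambda\,\omega(|f|)+2T\zeta.\tag{2}$$

### B. Solving a Stage Game by Bisection

Fix $(t,s)$ and estimates $\widehat V_{t+1,i}$ with values in $[0,T]$. Put $g_i=\mathbb P\widehat V_{t+1,i}$ and
$$u_i(a;\boldsymbol\pi)=\mathbb E\big[r_i^t(s,a,d_{-i})+g_i(a+d_{-i})-g_i(d_{-i})\mid i\text{ does not tremble}\big].$$
This is continuous in $\boldsymbol\pi$. The *regret* of $\boldsymbol\pi$ is $\max_{i,a}[u_i(a;\boldsymbol\pi)-\langle\pi_i,u_i(\cdot;\boldsymbol\pi)\rangle]$.

A *query* at $x\in\mathcal D$ considers every scale $R\in\{1,2,4,\dots\}$ with $R<2N$. At scale $R$, it plays $n_R$ independent aggregates $d_j$, uniform on $I_R=\{d\in\mathcal D:|d-x|\le4\iota RB\}$, and observes next states $s_j'$. It sets
$$\widehat g_{i,R}(d)=\frac{|I_R|}{n_R}\sum_{j=1}^{n_R}\widehat V_{t+1,i}(s_j')\,\mathbf 1\{d_j=d\},$$
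or $\widehat g_{i,R}=0$ if $n_R<\iota$. Define $\widehat u_i(a;\boldsymbol\pi)$ by replacing $g_i$ with $\widehat g_{i,R}$, where $R\in[\sigma(\boldsymbol\pi),2\sigma(\boldsymbol\pi))$. Let $b(n)=\min\{1,\sqrt{\iota/n}\}$, with $b(0)=1$.

**Lemma IV.2 (Query accuracy).** *With probability at least $1-e^{-\iota}$, for all $i$, $a$ and all $\boldsymbol\pi$ with $|\mu(\boldsymbol\pi)-x|\le1$,*
$$|\widehat u_i(a;\boldsymbol\pi)-u_i(a;\boldsymbol\pi)|\le\gamma_x:=\lambda T\max_Rb(n_R)+2T\zeta.$$

**Lemma IV.3 (Bisection).** *If all queries satisfy this bound, then at most $\iota$ adaptive queries yield a profile whose regret is at most four times the largest of their errors $\gamma_x$.*

Searches over a scalar aggregate appear in [18], [11], where the error is at least one agent's influence. Here that influence may be far larger than $\epsilon$. We instead use a topological bisection, in the spirit of divide-and-conquer methods for Brouwer fixed points [19].

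### C. Sample Complexity of CE and NE Learning

States are reached by replaying earlier policies, as in [6].

**Algorithm 2.** Set $J=2ST\iota$ and $n_0=\lceil C\lambda^2T^5/\epsilon^2\rceil$. Each sweep $k=1,\dots,J$ produces a candidate policy and an exploration policy $\rho^k$.

A *batch* at step $t$ runs each of $\rho^1,\dots,\rho^{k-1}$ for $n_0$ episodes up to step $t$. At the state $s$ reached, it plays an aggregate drawn from a law fixed in advance for $s$. A sweep sets $\widehat V_{T+1,i}=0$ and does the following for $t=T,\dots,1$.

1. Run the bisection at all states in parallel, using one batch per query and scale. This gives profiles $\boldsymbol\pi^t(s)$ after at most $\iota^2$ batches.
2. Run one batch in which the aggregate has the law $\bar\nu$ induced by $\boldsymbol\pi^t(s)$ with trembles. Set $\widehat V_{t,i}(s)$ to the exact expected reward plus the sample mean of $\widehat V_{t+1,i}(s')$. An empty mean is zero.
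3. Let $b_t^k(s)$ be the largest $b(n)$ over the sample counts $n$ of these batches at $s$. Let $\rho^k$ draw the aggregate at $(t,s)$ from $(T\bar\nu+\omega)/(T+1)$.

The sweep ends by running $\rho^k$ for $Jn_0$ episodes to estimate $\Phi_k=\mathbb E_{\rho^k}\sum_tb_t^k(s^t)$. The algorithm outputs the profiles of the sweep with the smallest estimate, played with fresh trembles at each step.

**Theorem IV.4 (Sample complexity of CE and NE learning).** *A pooled learner achieves the following with probability at least $1-p$.*

*i) If $N\ge CT^2\iota^2/\epsilon$, it finds a Markov $\epsilon$-CE in $\widetilde O\big(S^2T^{10}/(N^2\epsilon^4)\big)$ episodes. It needs none if $N\ge CT^3\iota^2/\epsilon^2$.*

*ii) If $N\ge CT^3\iota^2/\epsilon$, it finds a Markov $\epsilon$-NE in $\widetilde O\big(S^2T^{9}/(N\epsilon^3)\big)$ episodes. It needs none if $N\ge CT^5\iota^2/\epsilon^3$.*

*Proof sketch:* Estimation errors affect incentives only after multiplication by $\lambda$, so $\widetilde O(S^2T^8\lambda^2/\epsilon^2)$ episodes suffice. About $N\delta$ agents tremble. Measured in units of $B$, their noise has width about $N\delta$ when coordinated and $\sqrt{N\delta}$ when independent. This gives the two rates. Appendix B has the details. ∎

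## V. Lower Bounds and Minimax Rates

**Theorem V.1 (Lower bounds).** *Let $\epsilon\le1/20$ and $M=1+2N\epsilon$.*

*i) If $N\le1/(4\epsilon)$, then $K_{\rm CCE}\ge cAT^2/\epsilon^2$.*

*ii) If $M\epsilon\le(T-1)/20$, then $K_{\rm CCE}\ge cT^2/(M^2\epsilon^2)$.*

*iii) If $\sqrt M\epsilon\le(T-1)/20$, then $K_{\rm NE}\ge cT^2/(M\epsilon^2)$.*

*If the kernel may depend on the joint action arbitrarily, the bound in i) holds for every $N$.*

The proof is in Appendix C.

**Corollary V.2 (Minimax rates).** *Fix $S,T\ge2$ and $p=0.1$, and let $\epsilon\le1/20$. If $N\le1/(4\epsilon)$, then $K_{\rm CCE}=\widetilde\Theta(A/\epsilon^2)$. If $N\ge CT^3\iota^2/\epsilon$, then*
$$1+K_{\rm CCE},\ \ 1+K_{\rm CE}=\widetilde\Theta\Big(1+\frac1{N^2\epsilon^4}\Big),\qquad1+K_{\rm NE}=\widetilde\Theta\Big(1+\frac1{N\epsilon^3}\Big).$$

*Proof:* The first claim combines Theorem V.1 i) with the $\widetilde O(SAT^5/\epsilon^2)$ bound of [3]. In the second regime $M\le3N\epsilon$, and we combine Theorems IV.4 and V.1. If the condition in V.1 ii) or iii) fails, then the corresponding fraction is $O(1)$ and the lower bound is trivial. ∎

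## VI. Conclusion

In sum-driven AMGs, a large population makes equilibria cheaper to learn. From about $1/\epsilon$ agents onward, the population can supply enough noise to remove the polynomial dependence on the number of actions. The episode count then falls as $N^{-2}$ with a correlation device and as $N^{-1}$ without one.

The rates are tight in $N$, $A$ and $\epsilon$ up to logarithms, except that for CE and NE below the threshold we prove only lower bounds. We have not determined the optimal powers of $S$ and $T$, including the power of $T$ in the threshold. Algorithm 1 is near-optimal at the threshold, but it keeps an additive $\epsilon^{-2}$ term for larger $N$. Whether efficient decentralized learners can attain the whole curve remains open.

## Appendix A: Proofs for Section III

In Appendices A and B, each concentration event concerning the training data fails with probability at most $2e^{-\iota}$. The number of such events is polynomial in $NSAT\iota/\epsilon$. For large $C_0$, they all hold with probability at least $1-p$.

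### A. Proof of Lemma III.1

Condition on the committees and on all actions outside the committee that generates $Z^{(i)}$. Then $\tau=a-a_i$ is fixed, and $d=y+Z^{(i)}$ for a fixed $y$. The two expectations are the sums of $\varphi(z-\tau)f(y+z)$ over $z\in\mathcal Z+\tau$ and over $z\in\mathcal Z$, respectively.

These ranges differ in at most $2B$ points, and each such point has $|z-\tau-hB|\ge(h-1)B$. The normalizer of $\varphi$ is at least $(2B+1)e^{-\lambda}$. The difference is therefore at most $Te^{-\lambda(h-2)}=Te^{2\lambda-\iota}\le T\zeta$. ∎

### B. Proof of Lemma III.2

Let $x_j$ and $\pi_{i,j}$ be the gain estimate and the distribution at visit $j$. Since $\widehat V\in[0,T]$, we have $|x_j(a)|\le1+2\lambda T\le3$.

Exponential weights with rate $\eta$ and gains in an interval of length $\ell$ has regret at most $\log A/\eta+\eta\tilde c\,\ell^2/8$ after $\tilde c$ rounds [20, Theorem 2.2]. Hence
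$$\sum_j\big[x_j(a)-\langle\pi_{i,j},x_j\rangle\big]\le6\sqrt{\tilde c\log A}.$$

Lemma III.1 gives $|\mathbb E_jx_j(a)-\Gamma_j(a)|\le T\zeta$. Apply Azuma's inequality from the start of the stage, padding an unfinished stage with zeros. This gives
$$\frac1{\tilde c}\sum_j\big[\Gamma_j(a)-\langle\pi_{i,j},\Gamma_j\rangle\big]\le C\sqrt{\iota/\tilde c}+2T\zeta.$$

It remains to bound $\langle\pi_{i,j},\Gamma_j\rangle$, the gain from replacing $a_i$ by an independent draw from $\pi_{i,j}$. Given that $i$ is on no committee, this gain is zero. Given that $i$ is on one, Lemma III.1 bounds it by $3+T\zeta\le4$. Thus $\langle\pi_{i,j},\Gamma_j\rangle\le4\delta$. Since $T\zeta\le\delta$, the lemma follows. ∎

### C. Proof of Theorem III.3

Fix an agent and drop its index from the values.

**Step 1: Values of the output policy.** Let $V_t^k(s)$ be the agent's value when the output policy arrives at $(t,s)$ with pointer $k$. Let $U_t^k(s)$ be its best-response value when it is told the pointer on each arrival, before resampling. This information can only help a deviator.

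Both values lie in $[0,T]$ and are determined before episode $k$. If a stage has been completed at $(t,s)$ before episode $k$, the last such stage gives
$$V_t^k(s)=\frac1{\tilde c}\sum_j\mathbb E_j\big[r_i^t(s,a_i,d_{-i})+\mathbb PV_{t+1}^{l_j}(d)\big],$$
$$U_t^k(s)=\max_a\frac1{\tilde c}\sum_j\mathbb E_j\big[r_i^t(s,a,d_{-i})+\mathbb PU_{t+1}^{l_j}(a+d_{-i})\big].$$
Define $G=(U-V)^+$, $E=|\widehat V-V|$ and $F=G+2\lambda TE\in[0,3T]$.

**Step 2: A joint recursion.** Put $f_j=\mathbb P(V^{l_j}_{t+1}-\widehat V^{l_j}_{t+1})$. Since $U\le V+G$,
$$U_t^k(s)-V_t^k(s)\le\max_a\frac1{\tilde c}\sum_j\Big\{\Gamma_j(a)+\mathbb E_j[f_j(a+d_{-i})-f_j(d)]+\mathbb E_j\mathbb PG^{l_j}_{t+1}(a+d_{-i})\Big\}.$$
Apply Lemma III.2 to the first term. Apply Lemma III.1 and $|W_i-1|\le2\lambda$ to the other two. This yields
$$G_t^k(s)\le C\big(\delta+\sqrt{\iota/\tilde c}\big)+\frac1{\tilde c}\sum_j\mathbb E_j\big[(1+2\lambda)G^{l_j}_{t+1}(s')+2\lambda E^{l_j}_{t+1}(s')\big].$$
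Azuma's inequality for the stage average defining $\widehat V$ gives
$$E_t^k(s)\le CT\sqrt{\iota/\tilde c}+\frac1{\tilde c}\sum_j\mathbb E_jE^{l_j}_{t+1}(s').$$
Since $\lambda\le1/T$, these combine to
$$F_t^k(s)\le C\delta+C(1+\lambda T^2)\sqrt{\iota/\tilde c}+\frac{1+2/T}{\tilde c}\sum_j\mathbb E_jF^{l_j}_{t+1}(s').\tag{3}$$

**Step 3: Summing over episodes.** Let $s^{t,k}$ be the state at step $t$ of episode $k$, and put $\Sigma_t=\sum_kF_t^k(s^{t,k})$. Visits in first stages contribute at most $3ST^2$.

Successive stage lengths have ratio between $1+1/(2T)$ and $1+1/T$. After the first stage, the $n$th visit to a state therefore follows a stage of length at least $n/(6T)$. By Cauchy–Schwarz, the terms $\tilde c^{-1/2}$ in (3) sum to at most $5\sqrt{STK}$. Also, each visit enters the stage averages in (3) with total weight at most $1+1/T$.

Let $Y_k=F_{t+1}^k(s^{t+1,k})$, and let $\bar Y_k$ be its conditional mean on arrival at step $t$ of episode $k$. For $\theta=1/(3T^2)$,
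$$e^{-\theta Y_k}\le1-\theta\big(1-\tfrac1{2T}\big)Y_k.$$
Markov's inequality for the resulting exponential supermartingale gives $\sum_k\bar Y_k\le(1+1/T)(\Sigma_{t+1}+3T^2\iota)$, except with probability $e^{-\iota}$. Consequently,
$$\Sigma_t\le C\big[\delta K+(1+\lambda T^2)\sqrt{STK\iota}+ST^2\iota\big]+(1+2/T)^3\,\Sigma_{t+1}.$$

**Step 4: CCE guarantee.** We have $\Sigma_{T+1}=0$ and $(1+2/T)^{3T}\le e^6$. The agent's gain from deviating is therefore at most
$$\frac{\Sigma_1}K\le C\Big[T\delta+(1+\lambda T^2)\sqrt{\frac{ST^3\iota}K}+\frac{ST^3\iota}K\Big].$$
This is at most $\epsilon$ when $c_1$ is small and the constant in $K$ is large. ∎

## Appendix B: Proofs for Section IV

### A. Proof of Lemma IV.1

**Step 1: Concentration.** Let $Y$ be $d_{-i}$ under the independent rule, and the sum of the opponents' original draws under the block rule. In both cases $Y$ is independent of the signal, and $|Y-d_{-i}|\le\iota wB$.

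Moreover, $Y$ is a sum of independent variables in $[0,B]$, with variance at most $\sigma^2B^2$ and mean within $B$ of $\mu$. Bernstein's inequality gives $\Pr(|Y-\mathbb EY|>\iota\sigma B)\le2e^{-\iota}\le\zeta$. Since $\iota\sigma B+\iota wB+2B\le3\iota\sigma B$, the first part of (1) follows.

**Step 2: Two characteristic-function bounds.** Let $X$ take values in $[0,L]$, and let $X'$ be an independent copy. For $|\xi|\le\pi/L$, the inequality $\cos y\le1-2y^2/\pi^2$ on $[-\pi,\pi]$ gives
$$|\mathbb E\chi_\xi(X)|=\big(\mathbb E\cos\xi(X-X')\big)^{1/2}\le\exp(-\xi^2\operatorname{Var}X/5).\tag{4}$$
If $X$ is uniform on $\{0,\dots,L\}$ and $\pi/L\le|\xi|\le\pi$, then
$$|\mathbb E\chi_\xi(X)|\le\frac1{(L+1)\sin(\pi/(2L))}\le\frac23.\tag{5}$$
The last inequality is checked directly for $L\le2$. For $L\ge3$ it follows from $\sin y\ge3y/\pi$ on $[0,\pi/6]$.

**Step 3: Fourier decay.** Under the independent rule, take $L=B$. Each action has variance at least $\delta B^2/12$. Thus $v\ge w^2B^2/12$, and $\operatorname{Var}d_{-i}\ge v-B^2/4\ge\sigma^2B^2/26$. For $|\xi|\ge\pi/L$, (5) bounds the characteristic function of $d_{-i}$ by $(1-\delta/3)^{N-1}\le e^{-w^2/6}\le\zeta$.

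Under the block rule, take $L=wB$. Condition further on the blocks and on the total of the block containing $i$, if there is one. Then $d_{-i}$ is a constant plus independent variables in $[0,L]$, of which at least $\iota-1$ are uniform block totals. Since $w\ge\iota\ge30$, its variance is at least
$$\frac{(\iota-1)w^2B^2}{12}+v-\frac{(\iota w+1)B^2}4\ge\sigma^2B^2.$$
For $|\xi|\ge\pi/L$, its characteristic function has modulus at most $(2/3)^{\iota-1}\le\zeta$.

Use (4) for $|\xi|\le\pi/L$, and average over any extra conditioning. Under both rules,
$$|\nu_0(\chi_\xi)|\le\exp(-c\sigma^2B^2\xi^2)+\zeta\qquad(|\xi|\le\pi).$$

**Step 4: Inversion.** All the laws $\nu_a$ are supported on $\mathcal D$. Parseval's identity on $\mathbb Z/Q\mathbb Z$ and $|\chi_\xi(a)-\chi_\xi(a')|\le\min\{2,B|\xi|\}$ give
$$|\nu_a(f)-\nu_{a'}(f)|\le\|f\|_*\Big[\frac BQ\sum_{\xi\in\Xi}|\xi|e^{-c\sigma^2B^2\xi^2}+2\zeta\Big].$$
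The summand is unimodal on each half-line. Comparison with an integral bounds the first term in brackets by $C/(\sigma^2B)+C/(Q\sigma)$. Since $Q\ge\sigma B$ and $\zeta\le1/(\sigma^2B)$, this proves (1).

Finally, the indicator of a point has $\|\cdot\|_*=1$, and $|I|\le7\iota\sigma B$. For large $C_1$, (1) therefore gives $|\nu_a(d)-\nu_{a'}(d)|\le\lambda\omega(d)$ for $d\in I$. The points outside $I$ contribute at most $2T\zeta$, which proves (2). ∎

### B. Proof of Lemma IV.2

If $n_R<\iota$ at the relevant scale, the claim follows from (2). Otherwise, apply Hoeffding's inequality to the real and imaginary parts of each Fourier coefficient. Except with probability $4NQ\iota e^{-2\iota}\le e^{-\iota}$, all agents and all such scales satisfy
$$\|\widehat g_{i,R}-g_i\mathbf 1_{I_R}\|_*\le3T|I_R|\sqrt{\iota/n_R}.$$

Suppose $|\mu-x|\le1$ and $\sigma\le R<2\sigma$. Then $I\subseteq I_R$ and $|I_R|\le17\iota\sigma B$. By (1), replacing $g_i$ with $g_i\mathbf 1_{I_R}$ changes $u_i$ by at most $2T\zeta$. Replacing that function with $\widehat g_{i,R}$ changes it by at most $C(\iota/\sigma)Tb(n_R)\le\lambda Tb(n_R)$. ∎

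### C. Proof of Lemma IV.3

An *equilibrium* of a continuous map $u':\Delta(\mathcal A)^N\to\mathbb R^{N\times A}$ is a profile with zero regret under $u'$. Every such map has one, by Kakutani's theorem.

Let $\mathcal C$ be the set of continuous maps that satisfy the error bounds of all queries made so far. It contains $u$. It is closed under pointwise convex combinations whose weights depend continuously on $\boldsymbol\pi$.

We maintain an integer interval $[l,r]$, initially $[0,NB]$, such that every member of $\mathcal C$ has an equilibrium with $\mu\in[l,r]$. Query $x=\lfloor(l+r)/2\rfloor$ and update $\mathcal C$.

If some $u'\in\mathcal C$ has an equilibrium with $|\mu-x|\le1$, output that profile. At this profile $|u'-u|\le2\gamma_x$, so its regret under $u$ is at most $4\gamma_x$. This case must occur when $r-l\le2$.

Otherwise, one of $[l,x]$ and $[x,r]$ satisfies the invariant. Indeed, suppose that $u^-\in\mathcal C$ has no equilibrium with $\mu\in[l,x]$, and that $u^+\in\mathcal C$ has none with $\mu\in[x,r]$. Form the map that equals $u^-$ for $\mu\le x-1$, equals $u^+$ for $\mu\ge x+1$, and interpolates linearly in $\mu$ between them. It lies in $\mathcal C$, so it has no equilibrium with $|\mu-x|\le1$. By construction it has none elsewhere in $[l,r]$. This contradicts the invariant.

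The procedure stops after at most $\lceil\log_2NB\rceil+1\le\iota$ queries. ∎

If inaccurate answers make $\mathcal C$ empty, the procedure returns an arbitrary profile.

### D. Proof of Theorem IV.4

The block rule has $\lambda=O(T\iota^2/(N\epsilon))$, and the independent rule has $\lambda^2=O(T\iota^2/(N\epsilon))$. The first population bound in each part ensures $\lambda\le1/T$, and the second ensures $\lambda T^2\le\epsilon/2$. It suffices to prove that $\widetilde O(S^2T^8\lambda^2/\epsilon^2)$ episodes are enough, and that none are needed when $\lambda T^2\le\epsilon/2$.

Fix an agent and a Markov policy with trembles. Let $V_t$ be the agent's value. Let $U_t$ be its optimal value when it sees its signal and may play any action, and put $G=U-V\ge0$. The deviator faces a Markov decision process, so $U$ also covers history-dependent deviations. Thus $G_1(s^1)\le\epsilon$ for all agents gives an $\epsilon$-CE. Under the independent rule it gives an $\epsilon$-NE.

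**Step 1: The case $\lambda T^2\le\epsilon/2$.** At each $(t,s)$, choose an exact equilibrium of $u$ with all $g_i=0$. This requires no data. A one-step deviation gains at most $\delta$ in immediate reward. By (2), it gains at most $\lambda T+2T\zeta$ in continuation value. Hence
$$G_1\le T(\delta+\lambda T+2T\zeta)\le\epsilon.$$

From now on assume $\lambda T^2>\epsilon/2$, so that $n_0=O(\lambda^2T^5/\epsilon^2)$. Algorithm 2 then uses at most
$$J^2n_0\big[T(\iota^2+1)+1\big]=\widetilde O(S^2T^8\lambda^2/\epsilon^2)$$
episodes.

**Step 2: The gap of one sweep.** Given the earlier data and the states reached in a batch, the samples at each state are independent and have the prescribed law. Lemmas IV.2 and IV.3 therefore bound the regret at $(t,s)$ by $4\lambda Tb_t^k(s)+8T\zeta$. With $E=|\widehat V-V|$, Hoeffding's inequality gives
$$E_t(s)\le Tb_t^k(s)+\bar\nu(\mathbb PE_{t+1}).$$

As in Appendix A, split $G_t(s)$ into three parts.

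- The first is the one-step gain measured with $\widehat V_{t+1}$. When the agent does not tremble, $a_i\sim\pi_i$ is independent of $d_{-i}$, so this gain is at most the regret. When it trembles, (2) bounds the gain by $1+\lambda T+2T\zeta\le3$.
- The second is the change in the expectation of $V_{t+1}-\widehat V_{t+1}$. By (2), it is at most $\lambda\omega(\mathbb PE_{t+1})+2T\zeta$.
- The third is the expectation of $G_{t+1}$ after deviating. By (2), it is at most $\bar\nu(\mathbb PG_{t+1})+\lambda\omega(\mathbb PG_{t+1})+2T\zeta$.

Put $F=G+\lambda TE$. Using $12T\zeta\le\delta$, $T\ge2$ and $\lambda(G+E)\le F/T$, we obtain
$$F_t(s)\le4\delta+3\lambda T^2b_t^k(s)+\big(\bar\nu+\tfrac1T\omega\big)(\mathbb PF_{t+1}).$$
The measure $\bar\nu+\omega/T$ is $1+1/T$ times the aggregate law under $\rho^k$. Since $(1+1/T)^T\le3$, iteration gives
$$G_1(s^1)\le12T\delta+9\lambda T^2\Phi_k.\tag{6}$$

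**Step 3: Some sweep has small $\Phi_k$.** Let $q^k=q_t^k(s)$ be the probability that $\rho^k$ reaches $(t,s)$, and put $m^k=\sum_{j\le k}q^j$. A batch count in sweep $k$ is a sum of independent indicators with mean $n_0m^{k-1}$. If this mean is at least $8\iota$, Chernoff's bound shows that the count is at least half of it. In all cases,
$$b_t^k(s)\le\min\Big\{1,\sqrt{8\iota/(n_0m^{k-1})}\Big\}.$$

Call sweep $k$ *novel* if $q^k>\max\{m^{k-1},1/(Jn_0)\}$ for some $(t,s)$. The first such event for a pair raises $m$ above $1/(Jn_0)$, and each later one at least doubles it. Since $m^J\le J$, each pair causes at most $1+\log_2(J^2n_0)\le\iota$ novel sweeps. At least $J/2$ sweeps are therefore not novel.

In a sweep that is not novel, every pair has $q^k\le1/(Jn_0)$ or $m^{k-1}\ge m^k/2$. With the convention $0/0=0$, this gives
$$q^kb_t^k(s)\le\frac1{Jn_0}+4\sqrt{\frac\iota{n_0}}\,\frac{q^k}{\sqrt{m^k}}.$$
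We have $\sum_kq^k/\sqrt{m^k}\le2\sqrt{m^J}$, and $\sum_s\sqrt{m^J}\le\sqrt{SJ}$ at each step. Averaging over the sweeps that are not novel gives
$$\min_k\Phi_k\le\frac{ST}{Jn_0}+16T\sqrt{\frac{S\iota}{Jn_0}}\le12\sqrt{T/n_0}.$$

**Step 4: Selection.** By Hoeffding's inequality, every $\Phi_k$ is estimated within $T\sqrt{\iota/(Jn_0)}\le\sqrt{T/n_0}$. The selected sweep thus has $\Phi_k\le14\sqrt{T/n_0}$. By (6), its gap is at most $0.6\epsilon+126\lambda T^2\sqrt{T/n_0}$. This is at most $\epsilon$ when the constant in $n_0$ is large. ∎

## Appendix C: Proofs for Section V

**The game.** Put $H=T-1$. After step 1, the game enters an absorbing good state with probability $g(d)$ and an absorbing bad state otherwise. Agent 1 earns $1$ at each step spent in the good state and nothing else. Each agent $j\ge2$ earns $\mathbf 1\{a_j=0\}$ at step 1 and nothing later.

Write $Y=d_{-1}$ at step 1. Every $\epsilon$-CCE satisfies
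$$\Pr(a_j\ne0)\le\epsilon\quad(j\ge2),\qquad H\,\mathbb E[g(Y+a)-g(d)]\le\epsilon\quad(a\in\mathcal A).\tag{7}$$

**The testing bound.** Fix a learner that uses $K$ episodes. Let $\mathcal L_g$ be the law of its data and output, and let $\mathcal L_0$ correspond to $g\equiv1/2$. Let $n_d$ be the expected number of episodes with first aggregate $d$ under $\mathcal L_0$.

For $|y|\le1/4$, the Bernoulli divergence satisfies $\mathrm{kl}(1/2,1/2+y)\le3y^2$. When $|g-1/2|\le1/4$, the chain rule and Pinsker's inequality give
$$d_{\rm TV}(\mathcal L_0,\mathcal L_g)^2\le\frac32\sum_dn_d\big(g(d)-\tfrac12\big)^2.\tag{8}$$

Suppose that at most four functions $g$, each with $|g-1/2|\le\kappa\le1/4$, admit no common $\epsilon$-equilibrium. Under $\mathcal L_0$, the output succeeds for at least one of them with probability at most $3/4$. Then (8) gives $0.15^2\le3K\kappa^2/2$, so
$$K\ge c/\kappa^2.\tag{9}$$

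**Proof of i).** Let $\kappa=5\epsilon/H$, and put $g_a(d)=1/2+\kappa\mathbf 1\{d=a\}$ for $a\in\mathcal A$. By (7), an $\epsilon$-CCE for $g_a$ has $\Pr(Y=0)\ge3/4$ and
$$\Pr(d=a)\ge\Pr(Y=0)-\tfrac15>\tfrac12.$$
No policy is therefore an $\epsilon$-CCE for two different $g_a$. Averaging the success probabilities over $a$, and using (8) and Jensen's inequality, gives
$$0.9\le\frac1A+\sqrt{\frac{3K\kappa^2}{2A}}.$$
Hence $K\ge cA/\kappa^2$.

For unrestricted kernels, replace $\mathbf 1\{d=a\}$ with $\mathbf 1\{a_1=a\}$. An $\epsilon$-CCE then has $\Pr(a_1=a)\ge4/5$. The same argument, counting plays of $a_1$, applies for every $N$.

**Proof of ii).** Let $f(d)=\min\{1,d/(MB)\}$, $\kappa=5M\epsilon/H$ and $g_\pm=1/2\pm\kappa f$. Suppose that one policy is an $\epsilon$-CCE for both. Add (7) for $(g_+,a=B)$ and for $(g_-,a=0)$ to get
$$\kappa H\,\mathbb E[f(Y+B)-f(Y)]\le2\epsilon.$$

By (7), $\mathbb EY\le N\epsilon B$, so $Y+B\le MB$ with probability at least $1/2$. Since $f$ is nondecreasing, the left side is at least $\kappa H/(2M)=2.5\epsilon$. This is a contradiction, and (9) proves ii).

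**Proof of iii).** Let $\xi=1/(B\sqrt M)$ and $\kappa=5\sqrt M\epsilon/H$. Consider the four functions $1/2\pm\kappa\cos\xi d$ and $1/2\pm\kappa\sin\xi d$. Suppose that one policy is an $\epsilon$-NE for all four.

Independence and (7) give $\operatorname{Var}Y\le N\epsilon B^2\le MB^2/2$. Hence $z=\mathbb E\chi_\xi(Y)$ satisfies
$$|z|\ge\mathbb E\cos\xi(Y-\mathbb EY)\ge\tfrac34.$$

Applying (7) to all four functions gives $|z\chi_\xi(a)-\mathbb E\chi_\xi(d)|\le\sqrt2\,\epsilon/(\kappa H)$ for every $a$. Comparing $a=0$ with $a=B$ yields
$$|z|\,|\chi_\xi(B)-1|\le\frac{2\sqrt2}{5\sqrt M}<\frac{0.6}{\sqrt M}.$$
But $\xi B\le1$, so $|\chi_\xi(B)-1|=2\sin(\xi B/2)\ge0.95/\sqrt M$. The left side therefore exceeds $0.7/\sqrt M$. This is a contradiction, and (9) proves iii). ∎
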